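# The minimal sample size in the Bayesian characterization of quadratic and cubic natural exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the mean of a real natural exponential family (NEF) have a proper standard conjugate prior in the sense of Consonni and Veronese. We prove that if its posterior expectation is linear for a single sample size $n\ge 2$, then the variance function is quadratic. Nothing is assumed about the support, the steepness of the family or the moments of the prior. Consequently, the criterion of Hamza and Hassairi for a NEF to be cubic, formulated with the prior on the mean, requires only two observations. The number two is optimal. For every prior weight we construct non-cubic families, whose finite supports fill an open set of configurations, for which the posterior expectation given one observation is linear. We also show that two observations do not suffice for the improper flat prior.

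*Keywords:* natural exponential family, variance function, conjugate prior, posterior linearity, sample size.

## 1. Introduction and preliminaries

We begin with the notation. Let $\mu$ be a positive Radon measure on $\mathbb R$ whose support $S$ has at least two points. Put $L(\theta)=\int e^{\theta x}\mu(dx)$, suppose that the interior $\Theta$ of $\{L<\infty\}$ is nonempty, and let $k=\ln L$. The NEF $F=F(\mu)$ consists of the laws $e^{\theta x-k(\theta)}\mu(dx)$, $\theta\in\Theta$, and $E_\theta$ denotes the corresponding expectation. The mean $m=k'(\theta)$ runs over an open interval $M$. We write $\theta=\psi(m)$, and $V(m)=k''(\psi(m))$ is the variance function. The family is *steep* if $M$ is the interior of the convex hull of $S$.

A NEF is *quadratic* or *cubic* if $V$ is a polynomial of degree at most 2 or 3, respectively. These classes were determined by Morris [9] and by Letac and Mora [8]. We use two facts from their lists: the quadratic families are steep, and a cubic family with finite support is an affine image of a binomial family.

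For $t>0$ and $m_0\in M$, the standard conjugate priors on $\theta$ and on $m$ are
$$\pi_{t,m_0}(d\theta)\propto e^{tm_0\theta-tk(\theta)}\mathbf 1_\Theta(\theta)\,d\theta,\qquad 
\widetilde\pi_{t,m_0}(dm)\propto e^{tm_0\psi(m)-tk(\psi(m))}\mathbf 1_M(m)\,dm .$$
Diaconis and Ylvisaker [4] proved that, in a regular family, the first prior makes the posterior expectation of $m$ linear. They also proved that linearity determines the form of the prior when $S$ contains an interval, and for certain families on $\mathbb N$. Consonni and Veronese [2] studied the second prior and found that, under conditions on $S$, it gives a linear posterior expectation only for quadratic families. See [5, 6] for surveys.

Hamza and Hassairi [7] carried this approach over to the cubic class. They write $F(\nu)=T_\beta(F(\mu))$ when
$$V_{F(\nu)}(\bar m)=(1+\beta\bar m)^3\,V\Big(\frac{\bar m}{1+\beta\bar m}\Big)\tag{1.1}$$
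for the means $\bar m$ of $F(\nu)$ with $1+\beta\bar m>0$, this set being nonempty. They then take a sample from $F^\beta=F(\mu)$. The converse part of their Theorem 2.5 concludes that $F(\nu)$ is cubic from two hypotheses. The first is that the posterior expectation of $m=\bar m/(1+\beta\bar m)$ is linear for *every* sample size. The second, taken from [2], is that $S$ contains an interval or is a countable subset of a half-line with an atom at the end point.

That statement needs two clarifications. It is printed with the prior obtained from $\pi_{t,m_0}$, for which linearity holds in every regular family by [4]. The prior to which its appeal to [2] applies is the one obtained from $\widetilde\pi_{t,m_0}$, and this is the one we use. Moreover, we take the whole image of $\widetilde\pi_{t,m_0}$ under $m\mapsto\bar m$, as described in the text of [7]. The density displayed there retains only the part where $\beta m<1$.

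Suppose that $\widetilde\pi_{t,m_0}$ is proper, that $m$ has this law, and that given $m$, $X_1,\dots,X_n$ is a sample from the member of $F$ with mean $m$. We say that $(L_n)$ holds if there are constants $\alpha,\gamma$ such that, almost surely,
$$E\big(|m|\ \big|\ X_1,\dots,X_n\big)<\infty,\qquad E(m\mid X_1,\dots,X_n)=\alpha(X_1+\dots+X_n)+\gamma .$$

We determine how far the two hypotheses above can be weakened. For any real NEF and any one proper prior $\widetilde\pi_{t,m_0}$, property $(L_n)$ for one $n\ge2$ implies that $F$ is quadratic (Theorem 2.7), and hence that $F(\nu)$ is cubic (Corollary 2.8). Property $(L_1)$ does not imply this, whatever $t$ is (Theorem 2.9).

The positive result cannot be obtained by identifying an arbitrary prior from linearity, as in [4]. When $S$ is finite, $(L_2)$ consists of finitely many equations, which infinitely many priors satisfy. We use instead the fact that the difference between $V$ and a quadratic polynomial has an unbiased estimator based on two observations. This yields an identity which is incompatible with a Poincaré-type inequality unless the difference is constant. The inequality combines two known tools, the Brascamp–Lieb inequality [1] and the monotonicity of the conjugate Gibbs sampler [3]. Section 3 contains explicit examples.

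## 2. Main results

Unless otherwise stated, we translate the family so that $m_0=0$ and take for $\mu$ its member with mean $0$. Then $k(0)=k'(0)=0$ and $k\ge0$. We regard $\theta$, $m$ and $k$ as functions of one another, so that
$$dm=V\,d\theta,\qquad dk=m\,d\theta .$$
A prime denotes $d/d\theta$ on $k$ and $d/dm$ on functions of $m$. The letter $C$ denotes constants which may change from line to line.

Put $T=t+n$. The posterior given $X_1+\dots+X_n=s$ is
$$\rho_s(dm)=Z(s)^{-1}e^{s\theta-Tk}\,dm,$$
and we denote its mean by $e(s)$. These laws have a monotone likelihood ratio, so they increase stochastically with $s$.

**Proposition 2.1.** *Suppose that the prior is proper and that $(L_n)$ holds. Then $F$ is steep, $k\to\infty$ at both ends of $\Theta$, and $e(s)$ exists for all $s\in TM$. Moreover $\alpha>0$, and $e(s)=\alpha s+\gamma$ for every sum $s$ of $n$ points of $S$.*

**Proof.** The integral of $(1+m)e^{s\theta-Tk}dm$ over $m>0$ increases with $s$. If $S$ is unbounded above, it is finite for arbitrarily large $s$, hence for all $s$. If $x^*=\sup S<\infty$, then $\sup\Theta=\infty$, and as $\theta\to\infty$ we have $m\to x^*>0$ and $k\sim x^*\theta$. The integral is then finite for $s<Tx^*$. The left end is similar.

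Thus $e$ is continuous and strictly increasing on $(T\inf S,T\sup S)$, an interval containing the support of $\mu^{*n}$. The marginal law of the sum is equivalent to $\mu^{*n}$. Therefore $e(s)=\alpha s+\gamma$ on this support, and $\alpha>0$.

If $S$ is unbounded above, so is $e$, and hence $\sup M=\infty$. Since $k$ increases for $m>0$ and $\int e^{-tk}dm<\infty$, we get $k\to\infty$ in this case too. The left end is again similar. $\square$

We record two facts valid in every NEF. If $\kappa_j$ denotes the $j$-th cumulant, then $V^2V''=\kappa_4-\kappa_3^2/V$. The Cauchy–Schwarz inequality for $X-m$ and $(X-m)^2-V$ gives $\kappa_3^2\le V(\kappa_4+2V^2)$. Hence
$$\Phi(m)=V(m)+m^2\ \text{ is convex.}\tag{2.1}$$
Also, by taking the expectation of $(X-x')(X-x'')$,
$$S\cap(x',x'')=\emptyset\quad\Longrightarrow\quad V(m)\ge(m-x')(x''-m).\tag{2.2}$$

For real numbers $a$ and $v$, set
$$W=V-am-vm^2,\qquad G=\frac{dW}{d\theta}=V\,(V'-a-2vm).\tag{2.3}$$
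The next result does not depend on the normalization of $\mu$.

**Proposition 2.2.** *Let $F$ be steep, with $V\le C(1+m^2)$. Then $|V'|\le C(1+|m|)$ and $E_\theta|X|^3\le C(1+|m|)^3$. Whenever $e(s)$ exists,*
$$\int_\Theta G\,e^{s\theta-Tk}\,d\theta=Z(s)\,\{(T-2v)e(s)-s-a\},\tag{2.4}$$
*and the integral converges absolutely.*

**Proof.** At an infinite end of $M$, the bound on $V'$ follows from (2.1). At a finite end, the monotone function $\Phi'$ stays bounded, because
$$\Phi'=\frac{E_\theta[(X_1-X_2)^2(X_1+X_2)]}{E_\theta[(X_1-X_2)^2]}$$
lies between $2\inf S$ and $2\sup S$.

The function $1/(1+|m|)$ is Lipschitz in $\theta$ and tends to $0$ at any finite end of $\Theta$. So for a small constant $c$ and $h=c/(1+|m|)$, the interval $[\theta-h,\theta+h]$ lies in $\Theta$, and $|k'|\le2(1+|m|)$ on it. Hence $E_\theta e^{\pm hX}\le e^{2c}$, which gives the moment bound.

Finally, $R=Ve^{s\theta-Tk}$ has the integrable derivative $R'=(V'+s-Tm)e^{s\theta-Tk}$, so it has a limit at each end of $M$. These limits are zero, because $\int(1+|m|)R\,V^{-1}dm$ converges while $\int(1+|m|)V^{-1}dm$ diverges at each end. Thus $\int V'd\rho_s=Te(s)-s$, which gives (2.4). $\square$

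In Propositions 2.3–2.6 we assume that the prior is proper and that $(L_2)$ holds. Thus $T=t+2$, and we can define $a$ and $v<T/2$ by
$$e(s)=\frac{s+a}{T-2v},\qquad s\in S+S.\tag{2.5}$$
We want to prove that $G=0$. Propositions 2.3–2.5 provide the necessary integrability and are not needed when $S$ is bounded. They are stated for the right end of $M$, and apply to the left end on replacing $X$ by $-X$.

**Proposition 2.3.** *Let $x_j\in S$ tend to $+\infty$, put $V_j(u)=V(x_ju)/x_j^2$, and suppose that $\liminf V_j(1/T)>0$. Then $v>0$, and there is $u_0\in[0,1/T)$ such that, along a subsequence,*
$$V_j(u)\to v(u^2-u_0^2)\quad\text{locally uniformly on }(u_0,\infty).$$

**Proof.** On $M/x_j$ define
$$\tau_j(u)=\int_{1/T}^u\frac{dw}{V_j(w)},\qquad r_j(u)=\exp\int_{1/T}^u\frac{1-Tw}{V_j(w)}\,dw,\qquad f_{j,z}=e^{z\tau_j}r_j .$$
For $-1\le z\le1$, the function $f_{j,z}$ is proportional to the density of $m/x_j$ under $\rho_{(1+z)x_j}$. It increases up to $(1+z)/T$ and then decreases. For $0\le s\le2x_j$, stochastic monotonicity and (2.5) give
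$$\int|m|\,d\rho_s\le e(2x_j)+2\int \max(-m,0)\,d\rho_0\le Cx_j .$$
By Markov's inequality, at least half of the mass of $f_{j,z}$ lies in $[-2C,2C]$. Hence, for a constant $C_1$,
$$\int(1+|u|)f_{j,z}(u)\,du\le C_1\max f_{j,z},\qquad -1\le z\le1.\tag{2.6}$$

*Compactness.* By (2.6), the value of $f_{j,1}$ at $2/T+2C_1$ is at most half of its maximum. Hence $V_j\le C$ at some point of $[2/T,2/T+2C_1]$. The functions $\Phi_j(u)=V_j(u)+u^2$ are convex and $\Phi_j(0)\to0$. Therefore $\Phi_j(u)\le\Phi_j(0)+Cu$ on $[0,2/T]$. Also, for each $u>0$, $\Phi_j$ is increasing on $[u,\infty)$ for large $j$, since $\Phi_j(u)\ge u^2>\Phi_j(0)$.

After extracting a subsequence, there is thus $u^*\in[2/T,\infty]$ such that $V_j$ converges locally uniformly to a continuous function $V_\infty$ on $(0,u^*)$, and to $+\infty$ on $(u^*,\infty)$. We have $V_\infty(0+)=0$. Let $(u_0,u_1)$ be the component of $\{V_\infty>0\}$ containing $1/T$. Then $V_\infty(u_0+)=0$. On this component, $\tau_j$ and $r_j$ converge locally uniformly to the functions $\tau$ and $r$ defined in the same way from $V_\infty$.

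*Identification of the limit.* For some $\delta\in(0,1)$ and all large $j$, we have $\max f_{j,\pm\delta}\le2$. Let $P_j$ and $Q_j$ be the images under $\tau_j$ of $r_j\,du$ and $ur_j\,du$. By (2.6), the integrals of $e^{\delta|\cdot|}$ with respect to $P_j$ and $|Q_j|$ are bounded. Along a further subsequence, $P_j\to P$ and $Q_j\to Q$ weakly, and the Laplace transforms $\widehat P_j,\widehat Q_j$ converge locally uniformly on $|\operatorname{Re}z|<\delta$. By (2.5), the holomorphic function
$$(T-2v)\widehat Q_j(z)-(1+z+a/x_j)\widehat P_j(z)$$
vanishes at every point $y/x_j$ of this strip with $y\in S$. Since $S$ is infinite, the number of its zeros in $|z|<\delta/2$ tends to infinity. By Hurwitz's theorem, its limit is identically zero. Thus
$$(T-2v)Q=P-\frac{dP}{d\tau}$$
in the sense of distributions.

Since the $\tau_j$ are increasing, the restrictions of $P$ and $Q$ to $\tau((u_0,u_1))$ have densities $V_\infty r$ and $uV_\infty r$. Hence $V_\infty r$ is of class $C^1$ there, and
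$$\frac{d}{d\tau}\ln(V_\infty r)=1-(T-2v)u,\qquad\text{while}\qquad \frac d{d\tau}\ln r=1-Tu .$$
As $du=V_\infty d\tau$, we obtain $dV_\infty/du=2vu$. So $V_\infty=v(u^2-u_0^2)$ on $(u_0,u_1)$. It follows that $v>0$ and $u_1=u^*$.

*The end point $u^*$ is infinite.* Otherwise, choose $1/T<u'<u^*<u''$ with $u''^2-u'^2<V_\infty(1/T)/2$. By the monotonicity of $\Phi_j$, we have $V_j\ge V_\infty(1/T)/2$ on $[u',u'']$ for large $j$. Also, $V_j\to\infty$ uniformly on every $[u'',R]$. Hence $\liminf_j r_j(R)$ is bounded below by a positive constant independent of $R$. For large $R$, this contradicts (2.6) with $z=0$. $\square$

**Proposition 2.4.** *Suppose that $S$ is unbounded above. Then, as $m\to+\infty$, one of the following holds:*

*(A) $V(m)=O(m^2)$ and $k/\ln m\to\infty$;*

*(B) $v>0$ and $V(m)\sim vm^2$.*

**Proof.** Suppose first that $V(x/T)=o(x^2)$ as $x\to\infty$ in $S$. By (2.2), $V(m)\ge\operatorname{dist}(m,S)^2$. Since $T>2$, the set $S$ meets $[x/(2T),x/2]$ for every large $x\in S$. Applying this to $x=\min(S\cap[y,\infty))$ shows that $S$ meets $[y,2Ty]$ for every large $y$.

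The same is true of $S/T$, so there is $m_y\in[y,2Ty]$ with $V(m_y)=o(y^2)$. By (2.1), we get $V=O(m^2)$ and then $V'=O(m)$. The increment of $k$ as $m$ runs over $[y,(2T+1)y]$ is therefore at least
$$\int_{m_y}^{m_y+y}\frac{m\,dm}{V(m)}\ge\int_0^y\frac{y\,dh}{V(m_y)+Cyh},$$
which tends to infinity. This gives (A).

Suppose now that $\limsup V(x/T)/x^2>0$ along $S$. Proposition 2.3 gives $v>0$. Fix $\varepsilon>0$ smaller than this upper limit and than $v/(2T^2)$, and put $K=16v+5$. Call $x\in S$ *good* if $V(x/T)\ge\varepsilon x^2$. Every sufficiently large good $x$ satisfies
$$\tfrac12vm^2\le V(m)\le2vm^2\qquad\text{for }2x/T\le m\le Kx.\tag{2.7}$$
Indeed, a sequence of exceptions would contradict Proposition 2.3, because $u^2-u_0^2\ge\frac34u^2$ for $u\ge2/T$.

For such an $x$, there is a point $x'\in S\cap(2x,Kx)$. Otherwise (2.2) would give $V(4x)\ge(32v+2)x^2$, contrary to (2.7). By (2.7), $x'$ is good, and its interval overlaps that of $x$.

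By induction, the bounds in (2.7) hold for all large $m$, and $S$ meets $[y,Ky]$ for all large $y$. Proposition 2.3 now applies to every sequence tending to infinity in $S$, necessarily with $u_0=0$. This gives (B). $\square$

In all cases we now have $V\le C(1+m^2)$ on $M$. By (2.4) and (2.5),
$$\int_\Theta G\,e^{s\theta-Tk}\,d\theta=0,\qquad s\in S+S.\tag{2.8}$$
In case (B) the prior has a heavy tail. The next result compensates for it.

**Proposition 2.5.** *In case (B), $\theta^*=\sup\Theta$ is finite, and $G=O(m^{-q})$ as $m\to+\infty$, for every $q$. In particular, $W$ is bounded on $m\ge0$.*

**Proof.** Put $p=1/v$, so that $pT>2$. Since $d\theta=dm/V$, the number $\theta^*$ is finite and $w=\theta^*-\theta\sim p/m$. Hence, as $w\downarrow0$, we have $k(\theta^*-w)\sim p\ln(1/w)$ and, for real $\zeta<1$,
$$E_{\theta^*-w}\,e^{\zeta wX}=\frac{L(\theta^*-w+\zeta w)}{L(\theta^*-w)}\longrightarrow(1-\zeta)^{-p}.\tag{2.9}$$

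We draw two consequences. First, $wX$ converges in law to a gamma variable. So for each $\lambda>1$, the set $S$ meets $[y,\lambda y]$ for all large $y$. The number $\mathcal N(y)\le\infty$ of points of $S\cap[0,y]$ therefore satisfies $\mathcal N(y)/\ln y\to\infty$.

Second, by Vitali's theorem, (2.9) is uniform for complex $|\zeta|\le1/2$. For small $w$, the function $k$ thus extends holomorphically to the disc of centre $\theta^*-w$ and radius $w/2$, where it differs from $k(\theta^*-w)$ by $O(1)$. Cauchy's estimates give $G=k'''-ak''-2vk'k''=O(w^{-3})$ on the concentric disc of radius $w/4$. It follows that, for some small $\eta,\delta,\varepsilon>0$, the function
$$f(w)=(Ge^{-Tk})(\theta^*-w)$$
is holomorphic near $\{|\arg w|\le\eta,\ 0<|w|\le2\delta\}$ and is $O(|w|^{\varepsilon-1})$ on this set.

By Proposition 2.2 with $s=0$, $f$ is integrable on $\theta^*-\Theta$. So $H(s)=\int f(w)e^{-sw}dw$ is bounded and holomorphic for $\operatorname{Re}s>0$. For large real $s$, choose $x\in S\cap[3s/4,s]$. By (2.8), $H$ vanishes at all the points $x+y$ with $y\in S\cap[0,s/4]$, and these lie within $s/4$ of $s$. Jensen's inequality in the disc of centre $s$ and radius $s$ gives
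$$|H(s)|\le C\,4^{-\mathcal N(s/4)} .$$
Thus $H$ decreases rapidly, that is, faster than any power, along the positive axis.

We transfer this decay to the imaginary axis. The entire function
$$H_1(s)=\int_0^{\delta e^{-i\eta}}f(w)e^{-sw}dw$$
is bounded in the sector $0\le\arg s\le\pi/2+\eta$. On the positive axis it differs from $H$ by an exponentially small term. The harmonic measure of $[\xi,2\xi]$ in this sector, seen from $i\xi$, is positive and independent of $\xi>0$. By the two-constants theorem, $H_1(i\xi)$ decreases rapidly as $\xi\to+\infty$.

Let $\chi$ be a smooth real function equal to $1$ on $[0,3\delta/2]$ and to $0$ on $[2\delta,\infty)$. The difference
$$\int_0^{2\delta}\chi(w)f(w)e^{-i\xi w}dw-H_1(i\xi)$$
is an integral along the circular arc from $\delta e^{-i\eta}$ to $\delta$, followed by the segment $[\delta,2\delta]$. On this path $|e^{-i\xi w}|\le1$. Repeated integration by parts shows that the difference decreases rapidly, since the only boundary terms come from $\delta e^{-i\eta}$ and are exponentially small.

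The real integrable function $\chi f\mathbf 1_{(0,\infty)}$ therefore has a rapidly decreasing Fourier transform. So it is of class $C^\infty$ on $\mathbb R$. As it vanishes for $w<0$, we have $f(w)=O(w^q)$ for every $q$. Since $e^{Tk}$ grows polynomially in $1/w$, the claim on $G$ follows. The claim on $W$ follows from $dW/d\theta=G$. $\square$

We now change the prior. From here to the end of Theorem 2.7, $\mathbb E$ denotes expectation in the model where $\theta$ has the law $\pi(d\theta)\propto e^{-tk}d\theta$ and $X_1,X_2$ is a sample given $\theta$. Put $\Sigma=X_1+X_2$. The posterior density of $\theta$ is proportional to $e^{\Sigma\theta-Tk}$.

Differentiating $m^qe^{-tk}$ gives, for $q\ge1$,
$$t\int_{\theta>0}m^{q+1}e^{-tk}d\theta\le q\int_{m>0}m^{q-1}e^{-tk}dm,\tag{2.10}$$
and similarly on the left. With $q=1$, the propriety of $\widetilde\pi_{t,0}$ yields $\mathbb E\,m^2<\infty$.

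**Proposition 2.6.** *Let $\varphi\in L^2(\pi)$ be a smooth function of $m$ with $\mathbb E\varphi=0$ and $\mathbb E[V\varphi'^2]<\infty$. Let $g\in L^2(\pi)$ satisfy $\mathbb E(g\mid\Sigma)=0$. Then*
$$2\,\mathbb E[g\varphi]\le\mathbb E[V\varphi'^2]-t\,\mathbb E\varphi^2+\tfrac12\,\mathbb E g^2 .$$

**Proof.** The Brascamp–Lieb inequality [1, Theorem 4.1] states that, for a probability density $e^{-\mathcal U}$ on an interval with $\mathcal U''>0$, the variance of a $C^1$ function $h$ is at most the expectation of $(dh/d\theta)^2/\mathcal U''$. For the posterior, $\mathcal U''=TV$. Hence
$$\mathbb E\big[\mathbb E(\varphi\mid\Sigma)^2\big]\ge\mathbb E\varphi^2-\frac1T\,\mathbb E[V\varphi'^2].\tag{2.11}$$

Next we show that every centred $h\in L^2(\pi)$ satisfies
$$\mathbb E\big[\mathbb E(h\mid\Sigma)^2\big]\le\frac2T\,\mathbb Eh^2.\tag{2.12}$$
We use the monotonicity exploited in [3] and the usual passage from Lipschitz contraction to a spectral bound (see [10]).

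The operator $\mathcal Kh(\theta)=E_\theta[\mathbb E(h\mid\Sigma)]$ is a self-adjoint contraction of $L^2(\pi)$ and preserves means. It also preserves nondecreasing functions, because both conditional laws have a monotone likelihood ratio. For $s\in TM$, the function $e^{s\theta-Tk}$ vanishes at both ends of $\Theta$. Hence $\mathbb E(m\mid\Sigma)=\Sigma/T$, as in [4], and $\mathcal Km=(2/T)m$.

If $h$ is a 1-Lipschitz function of $m$, then $m+h$ and $m-h$ are nondecreasing, so $\mathcal Kh$ is $(2/T)$-Lipschitz. If $h$ is also centred, it follows that $\|\mathcal K^jh\|_2\le(2/T)^j\|m\|_2$ for all $j$. The spectral measure of $h$ is then carried by $[-2/T,2/T]$, so $\langle h,\mathcal Kh\rangle\le(2/T)\|h\|_2^2$. This is (2.12), which extends to all centred $h$ by homogeneity and density.

Apply (2.12) to $h=\varphi-g/2$ and compare with (2.11). We obtain
$$T\,\mathbb E\varphi^2-\mathbb E[V\varphi'^2]\le2\,\mathbb E\varphi^2-2\,\mathbb E[g\varphi]+\tfrac12\,\mathbb Eg^2,$$
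which is the assertion. $\square$

We can now prove the characterization.

**Theorem 2.7.** *Let $F$ be any real NEF, and let $t>0$ and $m_0\in M$ be such that $\widetilde\pi_{t,m_0}$ is proper.*

1. *If $(L_n)$ holds for one $n\ge2$, then $F$ is quadratic.*
2. *If $F$ is quadratic, then $(L_n)$ holds for every $n$ for which the posterior expectation of $m$ exists.*

**Proof.** Part 2 is known [2]. It also follows from (2.4), on choosing $a$ and $v$ so that $G=0$.

For part 1, we first reduce to $n=2$. Choose $x_3,\dots,x_n\in S$ such that the posterior given these $n-2$ values is proper; almost every choice will do. This posterior is $\widetilde\pi_{t+n-2,m_1}$, where $m_1=(x_3+\dots+x_n)/(t+n-2)\in M$. By Proposition 2.1, $(L_2)$ holds when it is taken as the prior. After normalizing again, we may therefore assume $n=2$ and use (2.3) and (2.5).

Let $\varphi$ be a function of $m$ with $\varphi'=-W$. By Proposition 2.2, the functions $V,W,G,\varphi$ have at most polynomial growth in $m$. On each half of $\Theta$, one of the following situations occurs.

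- The mean is bounded, or case (A) holds. Then all powers of $m$ are $\pi$-integrable on that half, by (2.10).
- Case (B) holds. Then $G$ decreases rapidly, $W$ is bounded, $\varphi=O(1+|m|)$ and $V=O(1+m^2)$, while $m^2$ is $\pi$-integrable.

Consequently the quantities
$$A=\mathbb EG^2,\qquad B=\mathbb E[m^2W^2],\qquad D=\mathbb E[VW^2],\qquad \mathbb E\varphi^2,\qquad \mathbb E[|G|(1+|m|)^3]$$
are all finite. We choose the additive constant in $\varphi$ so that $\mathbb E\varphi=0$. Equation (2.8) says that $\mathbb E(G\mid X_1,X_2)=0$.

Consider the statistic
$$U=\tfrac12(X_1-X_2)^2-\tfrac a2(X_1+X_2)-vX_1X_2 .$$
It satisfies $E_\theta U=W$. Differentiating in $\theta$ gives $E_\theta[U\Sigma]=G+2mW$. The product $GU\Sigma$ is integrable, by the moment bound of Proposition 2.2. Conditioning it first on the observations and then on $\theta$, we obtain
$$0=\mathbb E[GU\Sigma]=A+2\,\mathbb E[mWG].\tag{2.13}$$

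If $h$ is smooth and both $dh/d\theta$ and $mh$ are $\pi$-integrable, then
$$\mathbb E[dh/d\theta]=t\,\mathbb E[mh].$$
Indeed, $he^{-tk}$ has a limit at each end of $\Theta$. This limit is zero, because $\int|m|\,d\theta$ diverges there by Proposition 2.1. Taking $h=mW^2$ and using (2.13), and then taking $h=W\varphi$, we find
$$D-tB=A,\qquad \mathbb E[G\varphi]=D+t\,\mathbb E[mW\varphi].$$
Since $2mW\varphi\ge-m^2W^2-\varphi^2$, it follows that
$$2\,\mathbb E[G\varphi]\ \ge\ 2D-tB-t\,\mathbb E\varphi^2\ =\ D-t\,\mathbb E\varphi^2+A .$$
On the other hand, Proposition 2.6 with $g=G$ gives
$$2\,\mathbb E[G\varphi]\ \le\ D-t\,\mathbb E\varphi^2+\tfrac12A .$$
Hence $A=0$. Thus $W$ is constant and $F$ is quadratic. $\square$

**Corollary 2.8.** *Let $F(\nu)=T_\beta(F(\mu))$. Take a sample of one size $n\ge2$ from $F^\beta=F(\mu)$, and let its mean $m=\bar m/(1+\beta\bar m)$ have a proper prior $\widetilde\pi_{t,m_0}$ on $M$. Assume that the posterior expectation of $m$ exists. It is linear if and only if $V_{F(\nu)}(\bar m)$ is the product of $1+\beta\bar m$ and a polynomial of degree at most 2. In particular, linearity implies that $F(\nu)$ is cubic.*

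**Proof.** By (1.1) and the analyticity of variance functions, $V_{F(\nu)}$ has this form exactly when $V$ is quadratic. Apply Theorem 2.7. $\square$

We now show that the sample size cannot be lowered, whatever the prior weight. Here $\mu$ is no longer normalized.

**Theorem 2.9.** *Let $N\ge3$ be odd, $t>0$ and $0<m_0<N$. For every $(x_0,\dots,x_N)$ sufficiently close to $(0,1,\dots,N)$, there is a NEF with support $\{x_0,\dots,x_N\}$ for which $\widetilde\pi_{t,m_0}$ is proper and $(L_1)$ holds. If the $x_i$ are not in arithmetic progression, this family is not cubic, and in particular not quadratic.*

**Proof.** Take $\mu=\sum w_i\delta_{x_i}$ with $w_i>0$. The prior is proper, since it has a bounded density on a bounded interval. With $W$ and $G$ as in (2.3), define
$$\Psi_i(x,w,a,v)=\int_{\mathbb R}G\,e^{(tm_0+x_i)\theta-(t+1)k(\theta)}\,d\theta,\qquad0\le i\le N .$$
Consider the binomial point $x_i=i$, $w_i=\binom Ni$, $a=1$, $v=-1/N$. There $G=0$, so $\Psi=0$. Near this point, $(tm_0+x_i)/(t+1)$ stays away from the ends of $(x_0,x_N)$. The integrands and their derivatives in the parameters therefore decay exponentially and uniformly, and $\Psi$ is of class $C^1$.

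By (2.4), the equation $\Psi=0$ implies $(L_1)$. By the implicit function theorem, it suffices to show that the differential of $\Psi$ in $(w,a,v)$ is onto at the binomial point.

Put $p=e^\theta/(1+e^\theta)$, and denote first variations by a dot. The variation of $k$ is $q(p)=\sum\dot w_ip^i(1-p)^{N-i}$, which is an arbitrary polynomial of degree at most $N$. From $W=k''-ak'-vk'^2$ and $d/d\theta=p(1-p)\,d/dp$, we get
$$\dot W=p^2(1-p)^2\frac{d^2q}{dp^2}-\dot aNp-\dot vN^2p^2 .$$
So $g=d\dot W/dp$ runs over a space $\mathcal G$ of dimension $(N-1)+2=N+1$. Its elements are polynomials of degree at most $N+1$, and they satisfy
$$\int_0^1g(p)\,dp=\frac{g(0)+g(1)}2.\tag{2.14}$$
With $b_0=tm_0$ and $b_1=t(N-m_0)$, we have
$$\dot\Psi_i=\int_0^1g(p)\,p^i(1-p)^{N-i}\,p^{b_0}(1-p)^{b_1}\,dp .$$

Suppose that $\dot\Psi=0$ for some nonzero $g\in\mathcal G$. Then $g$ is a Jacobi polynomial of even degree $d=N+1$ for the weight $p^{b_0}(1-p)^{b_1}$. Its zeros lie in $(0,1)$, so we may assume that $g(0)$ and $g(1)$ are positive. It satisfies
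$$\frac d{dp}\Big(p(1-p)\frac{dg}{dp}\Big)+\big(b_0-(b_0+b_1)p\big)\frac{dg}{dp}+d(d+b_0+b_1+1)\,g=0 .$$
Integrating over $[0,1]$ gives
$$\int_0^1g(p)\,dp=\frac{b_0g(0)+b_1g(1)}{(d+1)(d+b_0+b_1)}<\frac{g(0)+g(1)}2,$$
contrary to (2.14). The map $g\mapsto\dot\Psi$ from $\mathcal G$ to $\mathbb R^{N+1}$ is thus injective, and hence onto.

The last assertion holds because a cubic family with finite support is an affine image of a binomial family. $\square$

## 3. Examples

Our first example shows that Corollary 2.8 fails for $n=1$ with $\beta\neq0$ as well. Let $0<c<1$ and
$$\mu=\delta_{-1}+2c\,\delta_0+\delta_1 .$$
Then $M=(-1,1)$, and eliminating $\theta$ gives
$$V(m)=\frac{R\,(R-c)}{1-c^2},\qquad R=\sqrt{1-(1-c^2)m^2},$$
which is not a rational function. For $m_0=0$ and any $t>0$, the posterior expectation of $m$ given one observation is an odd function on $\{-1,0,1\}$. It is therefore linear.

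The family $T_1(F(\mu))$ exists. To see this, put $z=e^{\theta-k(\theta)}\in(0,1)$. Solving a quadratic equation for $e^\theta$ gives
$$L(\theta)=\frac{c+z^{-1/2}\sqrt{1-(1-c^2)z}}{1-z}.$$
The Taylor coefficients of $\sqrt{1-(1-c^2)z}\,/(1-z)$ decrease to $c$, so they are positive. Hence the right-hand side is the Laplace transform, at $\ln z$, of a positive measure $\nu$ on $\{-\frac12,0,\frac12,1,\dots\}$. Differentiating $k_\nu(\theta-k(\theta))=k(\theta)$ twice gives (1.1) with $\beta=1$.

The family $F(\nu)$ is not cubic, although the posterior expectation of $\bar m/(1+\bar m)$ given one observation is linear. Since $m<1$ on $M$, the prior here coincides with the density displayed in [7].

Our second example has infinite support and shows the role of propriety. Let
$$\mu=\sum_{x\in\mathbb Z}e^{-x^2/2}\delta_x .$$
Then $k(\theta)=\theta^2/2+h(\theta)$, where $h$ is even, 1-periodic and not constant. The variance function is bounded and nonconstant on $M=\mathbb R$, so it is not a polynomial.

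Take $m_0=0$ and $t+n=2$. Given a sum $s\in\mathbb Z$, the posterior density of $\theta$ is proportional to
$$k''(\theta)\,\exp\{-(\theta-s/2)^2-2h(\theta)\}.$$
This density is invariant under $\theta\mapsto s-\theta$, and $k'(s-\theta)=s-k'(\theta)$. The posterior expectation of $m$ is therefore exactly $s/2$.

With $(t,n)=(1,1)$, we obtain a proper prior satisfying $(L_1)$. With $(t,n)=(0,2)$, the prior is Lebesgue measure on $M$, and
$$E(m\mid X_1,X_2)=\frac{X_1+X_2}2 .$$
Thus Theorem 2.7, which holds for proper priors with arbitrarily small $t>0$, does not extend to the improper flat prior.
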